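# A Short Regret Analysis of Hierarchical Learning for Multi-scale Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the multi-scale expert problem, in which each expert has its own reward range. Yang, Chen, Hajiesmaili, Herbster and Towsley proposed the hierarchical algorithm DRate-U and stated a regret bound for all positive learning rates. That statement cannot be proved as printed: it fails for two experts, at the recommended rates. We give a short proof of a corrected bound for the same algorithm, valid for every tree and all learning rates. One quadratic inequality and a telescoping sum replace the stack and the case analysis of the original argument. The corrected bound implies the published inequality whenever the two rates at each node satisfy $\eta_1\le 2\eta_2$. It implies the published inequality for all rates once the algorithm caps $\eta_1$ at $2\eta_2$. For two experts and small rates, we also determine exactly when the published inequality holds without the cap.

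**Additional Key Words and Phrases:** multi-scale experts, regret analysis, potential function

## 1 INTRODUCTION

In the expert problem, a learner repeatedly picks one of $K$ experts and tries to earn nearly as much as the best of them. With rewards in $[0,U]$, the Hedge algorithm [8] has regret $O(U\sqrt{T\ln K})$ after $T$ rounds. In applications such as pricing, the experts have very different ranges, and one wants a bound that does not simply scale with the largest.

Yang et al. [13] arrange the experts in a binary tree and solve a two-expert problem at each non-leaf node. Their algorithm, DRate-U, uses one of two learning rates, $\eta_1$ or $\eta_2$, according to which child leads. The aim is that a node whose children have ranges $[0,A]$ and $[0,B]$, with $A\ge B$, should cost about $\sqrt{ABT}$ instead of $A\sqrt T$. Their main theorem [13, Theorem 1] sums these costs along a path of the tree.

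The difficulty lies in the bound for one node. The argument in [13, §A.2–A.3] stores past increments of the lead in a stack and defines a potential on that stack. It then separates rounds according to how the lead changes, and counts popped elements.

### 1.1 Contributions

*A short proof.* The difference $g$ between the children's rewards lies in $[-B,A]$. Hence $(A-g)(g+B)\ge0$, that is,

$$g^2\le AB+(A-B)g. \tag{1}$$

The usual potential argument charges a round $\theta g^2$, where $\theta g$ is the change in the selection probability. By (1), this charge is at most $\theta AB$ plus a multiple of that change, and the changes telescope. This is the entire node analysis (§A.2). It gives Theorem 1, a bound for DRate-U with arbitrary trees and rates.

*Recovering the published bound.* Theorem 1 implies the inequality of [13, Theorem 1] when $\eta_1\le2\eta_2$. If the algorithm uses $\min\{\eta_1,2\eta_2\}$ in place of $\eta_1$, the inequality follows for all positive rates, with its printed constants (Corollary 1).

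*A correction is necessary.* We do not prove the published inequality for the uncapped algorithm at all rates, because it is false. At the rates of [13, Corollary 1], the regret can reach $\frac12A\sqrt T$ (Theorem 2 and §4.2). Theorem 3 locates the threshold between validity and failure. The proof of Theorem 1 does not use either result.

## 2 THE MULTI-SCALE MODEL

There are $K$ experts and $T$ rounds. An oblivious adversary fixes rewards $x_t(i)\in[0,U_i]$, and the learner knows the numbers $U_i>0$. In round $t$ the learner draws an expert $I_t$, earns $x_t(I_t)$, and then sees all rewards of that round. With $X_t(i)=\sum_{s\le t}x_s(i)$, the regret is

$$R_T=\max_i X_T(i)-\mathbb E\sum_{t=1}^T x_t(I_t).$$

We write $y^+=\max\{y,0\}$.

## 3 THE ALGORITHM AND ITS PUBLISHED BOUND

DRate-U takes a binary tree whose nodes are sets of experts. The root $o$ contains all experts, and the children $v_l,v_r$ of a non-leaf node $v$ partition $v$. Put $U_v=\max_{i\in v}U_i$, and label the children so that $U_{v_l}\ge U_{v_r}$. Let $v^*$ be a leaf containing a best expert, and let $\mathcal P$ be the set of its proper ancestors.

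In each round the algorithm walks randomly from the root to a leaf and draws an expert there. The *feedback* $\hat x_t(v)\in[0,U_v]$ is the expected reward of this walk when started at $v$. It is a deterministic function of the rewards. Put $\hat X_t(v)=\sum_{s\le t}\hat x_s(v)$, so that the learner's expected total reward is $\hat X_T(o)$.

### 3.1 Non-leaf nodes

At a non-leaf node $v$, write

$$A=U_{v_l},\qquad B=U_{v_r},\qquad g_t=\hat x_t(v_l)-\hat x_t(v_r)\in[-B,A],\qquad d_t=\sum_{s\le t}g_s,$$

with $d_0=0$. The node has two rates $\eta_1,\eta_2>0$, whose minimum and maximum we denote by $\eta_{\min}$ and $\eta_{\max}$. All these symbols depend on $v$, including inside sums over $v$.

In round $t$, the node picks its left child with probability $p(d_{t-1})$, where

$$p(d)=\begin{cases}1-\left(\frac12-\eta_1d\right)^+, & d\ge0,\\[2pt] \left(\frac12+\eta_2d\right)^+, & d\le0.\end{cases} \tag{2}$$

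This is Equation (4) of [13], written in terms of the signed lead. When $A=B$, the pseudocode of [13] uses $\eta_1$ on both sides, while its appendix follows (2). We follow (2) and cover the other convention in §A.4.

### 3.2 Leaf nodes

A leaf $v$ runs Hedge with a rate $\eta'>0$. It draws $i\in v$ with probability proportional to $\exp(\eta'X_{t-1}(i))$.

This is the scaling of $\eta'$ to which the leaf bound and the tuning in [13] refer. The update displayed in [13, §3.2] also divides the exponent by the leaf's common range $U_v$. For that scaling, replace $\eta'$ by $\eta'/U_v$ in every bound below.

### 3.3 The published bound

Theorem 1 of [13] asserts that, for all positive rates,

$$R_T\le\sum_{v\in\mathcal P}\left(\frac1{\eta_1}+TB^2\eta_1+\frac1{\eta_2}+2TAB\eta_2+A+B\right)+Q. \tag{3}$$

Here $Q=\eta'U_{v^*}^2T+\ln|v^*|/\eta'$ if $|v^*|>1$, and $Q=0$ otherwise.

## 4 REGRET ANALYSIS

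We state the results in §4.1 and work out a counterexample to (3) in §4.2. The proofs are in Appendix A.

### 4.1 Main results and remarks

**Definition 1.** *(Node Regret [13])* For a non-leaf node $v$, let
$$R_T(v)=\max\{\hat X_T(v_l),\hat X_T(v_r)\}-\hat X_T(v).$$
For a leaf $v$, let $R_T(v)=\max_{i\in v}X_T(i)-\hat X_T(v)$.

The following reduction to single nodes is from [13]. We include its one-line proof.

**Lemma 1.** $R_T\le R_T(v^*)+\sum_{v\in\mathcal P}R_T(v)$.

The next proposition replaces the stack argument. It does not need the particular shape of (2).

**Proposition 1.** *(Non-leaf Nodes) Suppose that $v$ picks its left child with probability $p(d_{t-1})$, where $p:\mathbb R\to[0,1]$ is nondecreasing and $\eta$-Lipschitz. Then*

$$R_T(v)\le C+\eta ABT+(A-B)(1-p(0)),\qquad C=\max\left\{\int_{-\infty}^0p,\ \int_0^\infty(1-p)\right\}.$$

**Proposition 2.** *(Leaves; see [3, Theorem 2.2]) A leaf $v$ has $R_T(v)\le\eta'U_v^2T/8+\ln|v|/\eta'$. If $|v|=1$, then $R_T(v)=0$.*

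These three statements give the main result.

**Theorem 1.** *(Regret of DRate-U) For every tree and all positive rates,*

$$R_T\le\sum_{v\in\mathcal P}\left(\frac1{8\eta_{\min}}+\eta_{\max}ABT+\frac{A-B}2\right)+Q',$$

*where $Q'=\eta'U_{v^*}^2T/8+\ln|v^*|/\eta'$ if $|v^*|>1$, and $Q'=0$ otherwise.*

**Corollary 1.** *(The Published Bound) Given arbitrary positive rates, run DRate-U with $\min\{\eta_1,2\eta_2\}$ in place of $\eta_1$ at each non-leaf node. Then (3) holds, with the given rates on its right-hand side. In particular, (3) holds for the unchanged algorithm if $\eta_1\le2\eta_2$ at each non-leaf node.*

Tuning the rates gives the dependence on $\sqrt{AB}$ sought in [13].

**Corollary 2.** *(Tuned Rates) Use $\eta'=\sqrt{8\ln|v|/T}/U_v$ at each leaf $v$ with $|v|>1$.*

*(a) DRate-U with $\eta_1=\eta_2=1/\sqrt{8ABT}$ satisfies*

$$R_T\le\sum_{v\in\mathcal P}\left(\sqrt{ABT/2}+\frac{A-B}2\right)+U_{v^*}\sqrt{\tfrac12T\ln|v^*|}.$$

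*(b) If (2) is replaced by $p(d)=\min\{1,(1+d/\sqrt{2ABT})^+\}$, then*

$$R_T\le\sum_{v\in\mathcal P}\sqrt{2ABT}+U_{v^*}\sqrt{\tfrac12T\ln|v^*|}.$$

**Remark 1.** *(Comparison with the Tuned Bounds in [13])* For every $T$, the bound in (b) is at most the one stated in [13, Corollary 1]. Now let $K=2^m$ and $U_1\ge\dots\ge U_K$, and take the balanced tree with the experts as leaves in this order. A node with $2^l$ experts has $A\le U_1$ and $B\le U_{2^{l-1}+1}$. So (b) gives

$$R_T\le\sqrt{2U_1T}\,\sum_{l=1}^m\sqrt{U_{2^{l-1}+1}},$$

which is within the order stated in [13, Corollary 2].

**Remark 2.** *(Comparison with Hedge)* Two-expert Hedge with rate $\lambda$ has $p(d)=1/(1+e^{-\lambda d})$. Proposition 1 applies with $\eta=\lambda/4$ and $C=(\ln2)/\lambda$. Taking $\lambda=2\sqrt{\ln 2/(ABT)}$ gives regret at most $\sqrt{ABT\ln2}+(A-B)/2$. Thus the geometric mean comes from the asymmetry of $[-B,A]$ and does not require two rates.

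The next theorem shows that the term $\eta_{\max}ABT$ in Theorem 1 is necessary, up to a factor of two.

**Theorem 2.** *(Lower Bound for DRate-U) Consider two experts with upper bounds $A>B$, placed in two leaves. Let $z\in\{1,2\}$ and suppose that $\eta_z(A+B)\le\frac12$. For every $T$, some fixed reward sequence gives $R_T\ge\frac12\eta_zABT$.*

Removing that factor of two when $\eta_1\ge\eta_2$ gives the threshold for (3).

**Theorem 3.** *(Range of the Published Bound) The unchanged DRate-U satisfies (3) if, at every non-leaf node,*

$$\eta_1(A-2B)\le4A\eta_2. \tag{4}$$

*Conversely, consider two experts in two leaves, with $\eta_1(A+B)\le\frac12$. If (4) fails, then for every sufficiently large $T$ some reward sequence violates (3).*

### 4.2 A counterexample to the published statement

**Example 1.** Take two experts with $A=50$ and $B=1$, and let $T=10^6$. The rates of [13, Corollary 1] are

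$$\eta_1=\frac1{B\sqrt T}=10^{-3},\qquad \eta_2=\frac1{\sqrt{2ABT}}=10^{-4}.$$

The right-hand side of (3) is $1000+1000+10000+10000+51=22051$.

Repeat a block consisting of one round with rewards $(50,0)$ and fifty rounds with rewards $(0,1)$. In each block both experts earn $50$, while the learner earns

$$25+\sum_{j=1}^{50}\left(\frac12-\frac j{1000}\right)=50-1.275$$

in expectation. Play $19607$ blocks and give zero rewards in the remaining $43$ rounds. The regret is $19607\cdot1.275>24998$, which violates (3).

No constant factor repairs (3). At the same tuning, Theorem 2 gives regret at least $\frac12A\sqrt T$ once $T\ge4(1+A/B)^2$, whereas the right-hand side of (3) is then $O(\sqrt{ABT})$. Exchanging the roles of the two rates does not help either, since Theorem 2 covers both.

The error can be traced to Case 1(a) of [13, §A.2], which equates the regret of a round with the increase of the stack potential. The former is $(\frac12-\eta D)^+g$, where $D$ is the old lead and $g$ is its increase. The latter is $(\frac12-\eta(D+g))^+g$. When neither is clipped, they differ by $\eta g^2$, which can equal $\eta_1A^2$.

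## 5 NON-UNIFORM LOWER BOUNDS

Suppose now that $x_t(i)\in[L_i,U_i]$, and put $L_v=\min_{i\in v}L_i$. The algorithm DRate-LU of [13] subtracts $L_v$ from the feedback of both children of $v$. This changes neither $g_t$ nor the node regret.

Our upper bounds therefore hold with $A=U_{v_l}-L_v$ and $B=U_{v_r}-L_v$, and with $U_v-L_v$ in place of $U_v$ at a leaf. In particular, Corollary 1 gives the inequality of [13, Theorem 4] for the capped algorithm. Example 1, where all $L_i=0$, shows that this theorem also needs a correction.

## 6 RELATED WORK

*Multi-scale experts.* Bubeck et al. [2] and Foster et al. [7] bound the regret against each expert in terms of that expert's own range. Chen et al. [5] and Pérez-Ortiz and Koolen [12] give more adaptive guarantees of this kind. Against an expert of range $A$, their worst-case bounds are of order $A\sqrt T$, up to logarithms. The algorithm DRate-U and the target $\sqrt{ABT}$ are due to [13]. So is the idea of paying for one large move with many small opposite moves, which (1) expresses algebraically. We know of no other analysis of DRate-U and no earlier correction of (3).

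*Proof techniques.* The ingredients of our proof are classical. The integral of the selection probability serves as a potential in Daniely and Mansour [6], who build on Kapralov and Panigrahy [11]. Harvey et al. [9] write two-expert regret as a discrete integral against the lead. Comparing the learner with one that sees one round ahead is the be-the-leader argument of Kalai and Vempala [10]. Inequality (1) underlies the variance bound of Bhatia and Davis [1], and Cesa-Bianchi et al. [4] use variance bounds of this type for regret. The step we add is to weight (1) by the secant slope of $p$. Its linear term then sums to a difference of probabilities, which stays bounded however large the lead becomes.

## 7 CONCLUDING REMARKS

The analysis of a DRate-U node needs only that its selection probability is a monotone Lipschitz function of the lead. This gives a short proof of a corrected regret theorem, and of the published inequality once one rate is capped. We have not determined the exact range of validity of (3) for the uncapped algorithm when $\eta_1(A+B)>\frac12$. Condition (4) remains sufficient there.

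## A PROOFS

The main theorem and its corollaries are proved in §A.1–A.4. The last two subsections concern only the limits of (3).

### A.1 Proof of Lemma 1

Let $o=v_0,\dots,v_m=v^*$ be the path from the root to $v^*$. Then

$$R_T=\Big(\max_iX_T(i)-\hat X_T(v^*)\Big)+\sum_{j=0}^{m-1}\Big(\hat X_T(v_{j+1})-\hat X_T(v_j)\Big)\le R_T(v^*)+\sum_{j=0}^{m-1}R_T(v_j).\qquad\square$$

### A.2 Proof of Proposition 1

Since $\hat x_t(v)=\hat x_t(v_r)+p(d_{t-1})g_t$, we have

$$R_T(v)=d_T^+-\sum_{t=1}^Tp(d_{t-1})g_t. \tag{5}$$

The difference $d^+-\int_0^dp$ equals $\int_0^d(1-p)$ for $d\ge0$ and $\int_d^0p$ for $d\le0$, so it is at most $C$. As $p$ is nondecreasing, $\int_{d_{t-1}}^{d_t}p\le p(d_t)g_t$ for either sign of $g_t$. Therefore

$$d_T^+\le C+\int_0^{d_T}p\le C+\sum_{t=1}^Tp(d_t)g_t. \tag{6}$$

Write $p(d_t)-p(d_{t-1})=\theta_tg_t$ with $0\le\theta_t\le\eta$. By (5), (6) and (1),

$$R_T(v)\le C+\sum_{t=1}^T\theta_tg_t^2\le C+AB\sum_{t=1}^T\theta_t+(A-B)\sum_{t=1}^T\theta_tg_t.$$

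Here $\sum_t\theta_t\le\eta T$, and $\sum_t\theta_tg_t=p(d_T)-p(0)\le1-p(0)$. $\square$

### A.3 Proof of Proposition 2

This is the textbook argument. Hoeffding's lemma [3, Lemma A.1] states that $\ln\mathbb Ee^{\lambda Z}\le\lambda\mathbb EZ+\lambda^2U^2/8$ for every real $\lambda$ and every random variable $Z$ confined to an interval of length $U$.

Let $W_t=\sum_{i\in v}e^{\eta'X_t(i)}$. Then $W_t/W_{t-1}=\mathbb Ee^{\eta'Z}$, where $Z$ is the reward of the expert drawn by the leaf in round $t$. Taking logarithms and summing over $t$ gives

$$\eta'\max_{i\in v}X_T(i)-\ln|v|\le\ln\frac{W_T}{W_0}\le\eta'\hat X_T(v)+\frac{\eta'^2U_v^2T}8.$$

Divide by $\eta'$. The case $|v|=1$ is immediate. $\square$

### A.4 Proof of Theorem 1 and its corollaries

*Theorem 1.* The function (2) is nondecreasing and $\eta_{\max}$-Lipschitz, and $p(0)=\frac12$. The two integrals defining $C$ are areas of triangles, equal to $1/(8\eta_2)$ and $1/(8\eta_1)$. Insert Propositions 1 and 2 into Lemma 1. $\square$

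*Corollary 1.* The cap leaves $\eta_{\min}$ unchanged and ensures $\eta_{\max}\le2\eta_2$. Each summand in Theorem 1 is then at most

$$\frac1{8\min\{\eta_1,\eta_2\}}+2\eta_2ABT+\frac{A-B}2,$$

which is at most the corresponding summand of (3). Also $Q'\le Q$. $\square$

Under the other convention for $A=B$, a node uses a single rate $\eta$ on both sides, equal to $\eta_1$ or to its capped value. Proposition 1 bounds its regret by $1/(8\eta)+\eta B^2T$. This is again at most its summand in (3), so Corollary 1 and Theorem 3 hold under either convention.

*Corollary 2.* For (a), substitute the rates into Theorem 1. For (b), Proposition 1 applies with $\eta=1/\sqrt{2ABT}$, $C=1/(2\eta)$ and $p(0)=1$. It gives $R_T(v)\le\sqrt{2ABT}$. Now use Lemma 1 and Proposition 2. $\square$

### A.5 Proof of Theorem 2

We use only the reward pairs $(A,0)$ and $(0,B)$, so (1) is an equality in every round.

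- For $z=1$, play $(A,0)$ exactly when $d_{t-1}<B$. Then $0\le d_t<A+B$ for all $t$.
- For $z=2$, play $(A,0)$ exactly when $d_{t-1}\le-A$. Then $-(A+B)<d_t\le0$ for all $t$.

Neither sequence depends on the learner's draws. In both cases $p(d_t)=\frac12+\eta_zd_t$ throughout. Moreover,

$$2\sum_td_{t-1}g_t=d_T^2-\sum_tg_t^2=d_T^2-ABT-(A-B)d_T.$$

Substituting into (5) gives

$$R_T=\frac{|d_T|}2+\frac{\eta_z}2\Big(ABT+(A-B)d_T-d_T^2\Big)\ge\frac{\eta_z}2ABT+\frac{|d_T|}2\Big(1-\eta_z\big(A-B+|d_T|\big)\Big).$$

The last term is nonnegative, because $\eta_z(A-B+|d_T|)\le2A\eta_z\le1$. $\square$

### A.6 Proof of Theorem 3

Condition (4) is equivalent to $\frac12\eta_1AB\le B^2\eta_1+2AB\eta_2$. If it fails, then $A>2B$, and the lower bound of Theorem 2 has a larger coefficient of $T$ than (3). This proves the converse.

Now assume (4). Nodes with $\eta_1\le\eta_2$ are covered by the proof of Corollary 1. For a node with $\eta_1>\eta_2$, it suffices to show

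$$R_T(v)\le\frac1{8\eta_2}+\frac12\eta_1ABT+A. \tag{7}$$

By (5) and the first inequality in (6),

$$R_T(v)\le\frac1{8\eta_2}+\sum_{t=1}^Te_t,\qquad e_t=\int_{d_{t-1}}^{d_t}\big(p(y)-p(d_{t-1})\big)\,dy.$$

Let $\tau\in\{0,\dots,T\}$ be the last time with $d_\tau\le1/(2\eta_1)$. Since $p$ is $\eta_1$-Lipschitz, $e_t\le\eta_1g_t^2/2$. So (1) gives

$$\sum_{t\le\tau}e_t\le\frac12\eta_1ABT+\frac12\eta_1Ad_\tau^+.$$

If $\tau<T$, then $0<g_{\tau+1}\le A$, so $e_{\tau+1}\le A(1-p(d_\tau))$. All later $e_t$ vanish, because $p=1$ on $[1/(2\eta_1),\infty)$.

Finally, $\frac12\eta_1d_\tau^++1-p(d_\tau)\le1$. This is clear for $d_\tau\le0$, and for $d_\tau>0$ the left-hand side equals $\frac12-\frac12\eta_1d_\tau$. This proves (7). Lemma 1 and Proposition 2 now give (3). $\square$
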